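# One Hole Is Enough: Conditional Hardness of Learning Linear Classifiers with Perfectly Clumped Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel and Shamir proposed to look for a classifier whose errors are clumped together, and then to treat the clump separately. We show that, under cryptographic assumptions, this cannot be done efficiently even in an ideal case. Let the labels follow a linear classifier exactly outside one unknown ball, and be flipped independently at a known rate $\eta$ inside it. The input distribution is arbitrary and no margin is assumed. Known algorithms approach error $\min\{\eta,1-\eta\}$ in polynomial time. We prove that no polynomial-time learner beats this value by a constant, whatever hypotheses it uses, even if the probability of the ball is an arbitrarily small constant. The proof assumes that Learning with Errors (LWE) is hard for sparse secrets, which follows from standard LWE together with a planted $k$-SUM assumption. From standard LWE alone, we show that the Bayes error cannot be approached in time polynomial in the dimension and the inverse accuracy. Under the sparse-secret assumption, we also rule out nontrivial prediction for a single neuron with a known non-monotone link, for mixtures of two experts, and for three-class linear classifiers with random label noise, all without norm bounds.

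## 1 Introduction

Some learning problems are simple everywhere except in one place. Suppose that a company labels its support requests by a reliable linear rule, but one type of request is routed to a contractor who sometimes answers at random. The linear rule is an excellent classifier, and all of its errors lie in a single region. We would like to recover both the rule and the region from labeled examples.

Dekel and Shamir [9] built a learning method around this picture. They train a classifier that is encouraged to clump its errors, punch a ball-shaped hole around a clump, and fit another classifier inside the hole. They prove that the resulting piecewise predictors generalize when the holes are few. Their work leaves open the premise of the method: if a classifier with clumped errors exists, can an efficient algorithm take advantage of it?

We study this question under favorable conditions. There is one hole, the labels outside it are perfect, and the labels inside it are flipped at one known rate. The conditional distribution of the label is therefore specified by $O(d)$ parameters, and no adversary touches the labels. Given the hole, the classifier can be learned in polynomial time. Given the classifier, so can the hole.

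Our main result says that the joint problem is intractable in the distribution-free setting, if LWE with sparse secrets is hard. For example, let the hole have probability at most $0.001$ and let its labels be fair coins. A linear classifier then has error at most $0.0005$, yet no polynomial-time learner can guarantee error $0.499$. This covers every efficient variant of hole punching, with any objective and any number of holes. For every noise rate, the lower bound matches a known algorithm. Under standard LWE we obtain a smaller, inverse-polynomial gap. Our hard instances have tiny margins, and we make no claim about large-margin problems.

The reduction is short. Viewed as a real vector, an LWE sample lies close to one of many parallel hidden hyperplanes. We multiply it by a random scalar, which smears every hyperplane except the one through the origin. We then encode a label as a tiny shift. The label stays readable on the central hyperplane and is statistically erased everywhere else. Repetition makes erasure rare, and a single polynomial both decodes the label and detects its erasure. The erased examples form the hole.

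### 1.1 Related Work

Linear classifiers can be learned in polynomial time when the noise rate is the same everywhere [5]. With adversarial labels, even weak learning is hard under average-case or lattice assumptions [7, 19]. Massart noise lies between the two: the noise rate is an arbitrary function of the input, bounded by $\eta<1/2$. There, error $\eta+\epsilon$ is achievable in polynomial time [10]. For $\eta<1/2$, our model is the special case in which the noise rate is $\eta$ times the indicator of a ball.

The closest computational lower bound is due to Diakonikolas, Kane, Manurangsi and Ren [12]. Assuming subexponential LWE, they rule out error below a small constant multiple of $\eta$ for general Massart noise. We obtain the exact threshold, and we obtain it for a parametric noise model. The results are incomparable in two other respects: theirs allows a vanishing optimal error, and its assumption is supported by worst-case reductions.

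Nasser and Tiegel [16], building on [11], obtained the threshold $\eta$ for statistical query algorithms. Their instances are close in shape to ours, and the use of tiny shifts comes from their work. Mixing periodic distributions with different periods comes from [11, 12]. Statistical query bounds do not cover all algorithms, and on nearly discrete instances they can be circumvented by lattice reduction [20]. Our contribution is a reduction that erases labels in a hidden region, although it cannot itself tell which examples lie there.

Noise-free hardness results for intersections of halfspaces and for shallow networks need a growing number of units [8]. The hardness result of [18] for a single neuron uses a periodic link with many oscillations. For three-class linear classifiers with random noise, a statistical query bound was proved in [13]. Sec. 5 gives computational lower bounds for models with at most three pieces.

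## 2 The One-Hole Model

Fix a known rate $\eta\in[0,1]$ and write $\bar\eta=\min\{\eta,1-\eta\}$. A distribution on $\mathbb R^d\times\{-1,+1\}$ is a *one-hole distribution* if there are a vector $\mathbf u$ and an open Euclidean ball $H$ such that

$$\Pr\big(y\ne\operatorname{sign}\langle\mathbf u,\mathbf x\rangle\;\big|\;\mathbf x\big)=\begin{cases}\eta&\text{if }\mathbf x\in H\\0&\text{otherwise.}\end{cases}$$

The distribution of $\mathbf x$ is arbitrary, except that the decision boundary and the boundary of $H$ have probability zero. The Bayes classifier is a piecewise linear predictor with one hole, and its error is $\bar\eta\Pr(H)$. Such predictors have VC dimension $O(d)$, so $O(d/\epsilon^2)$ examples suffice to come within $\epsilon$ of the Bayes error.

A learner receives independent examples, may output any hypothesis, and must succeed with probability $2/3$. Its running time includes the time needed to evaluate the hypothesis.

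Existing algorithms give three facts about this model, each in time polynomial in $d$, $1/\epsilon$ and the bit length of the inputs.

- If $H$ is known, each piece has a constant noise rate, so [5] achieves the Bayes error plus $\epsilon$. (For $\eta=1/2$ there is nothing to learn inside $H$.)
- If $\mathbf u$ is known and $\eta>0$, mark each example that it misclassifies, and mark each other example with probability $\rho=(1-\eta)/(2-\eta)$. The marks indicate membership in $H$ with uniform noise of rate $\rho<1/2$. A ball is a halfspace in the features $(\mathbf x,\|\mathbf x\|^2)$, so [5] learns $H$.
- If neither is known, error $\bar\eta+\epsilon$ is achievable. For $\eta<1/2$ this is [10]. For $\eta>1/2$ the Bayes classifier is the sign of a cubic polynomial, and we apply [10] to cubic features. For $\eta=1/2$ a constant classifier suffices.

We will show that the third fact is optimal. In the LWE problem, an algorithm receives independent samples $(\mathbf a,b)\in\mathbb Z_q^n\times\mathbb Z_q$ from one of two sources. The *null* source is uniform. The *planted* source has a fixed secret $\mathbf s$; it draws $\mathbf a$ uniformly and sets $b=\langle\mathbf s,\mathbf a\rangle+e \bmod q$, where $e$ is drawn independently from a distribution $\chi$. The *advantage* of an algorithm is the difference between its acceptance probabilities on the two sources. Algorithms may be non-uniform.

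Let $\chi_n$ be a centered Gaussian of standard deviation $\sqrt n$, rounded to the nearest integer and conditioned on $[-n,n]$.

**Assumption 1 (standard LWE).** *Let $\mathbf s$ be uniform and $\chi=\chi_n$. For every polynomially bounded sequence of primes $q\ge n^2$, every polynomial-time algorithm has advantage $n^{-\omega(1)}$.*

This follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [17]. Its *subexponential version* states that for some $c\in(0,1)$, with $q$ the least prime above $2^{n^c}$, no algorithm running in time $2^{n^c}$ has advantage $1/3$ for all large $n$. For prime $q$, Applebaum et al. [3] give an efficient transformation that preserves the null source and turns the planted source into one with $\mathbf s\sim\chi_n^n$. We may therefore take $\|\mathbf s\|^2\le n^3$.

**Assumption 2 (sparse-secret LWE).** *For an integer $k$, let $q$ be the least prime that is at least $n^k$, let $\mathbf s$ be a random $0/1$ vector with $k$ ones, and let $\chi$ be uniform on the integers in $[-\sqrt q,\sqrt q]$. For every $C$ there are infinitely many $k$ such that no algorithm running in time $n^{C\sqrt k}$ has advantage $1/2$ for all large $n$.*

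The fastest attacks we know take time $n^{\Omega(k)}$, whereas the assumption only needs an exponent that outgrows $\sqrt k$. Reductions from standard LWE to sparse secrets exist for other parameters [15], but they do not cover these. In Sec. 4.1 we derive Assumption 2 from Assumption 1 and a planted $k$-SUM assumption.

**Theorem 1.** *Fix $\eta\in(0,1)$.*

*(a) Under Assumption 2, for every $\zeta>0$, no learner running in time $\mathrm{poly}(d)$ achieves error $\bar\eta-\zeta$ on all one-hole distributions with $\Pr(H)\le\zeta$.*

*(b) Under Assumption 1, no learner running in time $\mathrm{poly}(d)$ achieves the Bayes error plus $1/d$ on all one-hole distributions. Under the subexponential version, the same holds for time $2^{d^{c'}}$, for some $c'>0$.*

## 3 Hiding a Hole

Throughout this section, $n$ exceeds a universal constant and $n^{11}\le q\le2^n$. The noise $\chi$ is supported on $[-\sqrt q,\sqrt q]$. The secret is an integer vector, and

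$$\mathbf v=(-\mathbf s,1)\in\mathbb Z^{n+1}\qquad\text{satisfies}\qquad\|\mathbf v\|\le B,$$

where $B\in[1,n^2]$ is known. Note that $\|\mathbf v\|_1\le B^2$, because $\mathbf v$ has integer entries. We put $\beta=2/\sqrt q$. Distances between distributions are in total variation.

The first step makes the samples continuous. This step is standard (see [6, 15]), and we include a proof of the form we need. Given a sample $(\mathbf a,b)$, draw $\mathbf g\sim N(0,\sigma^2I_{n+1})$ with $\sigma=\sqrt nB/q$, and let

$$\boldsymbol\alpha=\big((\mathbf a,b)/q+\mathbf g\big)\bmod 1\;\in\;[-\tfrac12,\tfrac12)^{n+1}.$$

**Lemma 1.** *For the null source, $\boldsymbol\alpha$ is within $2^{-n}$ of uniform. For the planted source, it is within $2^{-n}$ of a distribution under which the first $n$ coordinates are uniform and $\langle\mathbf v,\boldsymbol\alpha\rangle\equiv\nu\pmod1$, where $\nu$ is independent of those coordinates and $|\nu|\le\beta$.*

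*Proof.* For the planted source, the Fourier coefficient of $\boldsymbol\alpha$ at $\boldsymbol\xi=(\boldsymbol\xi',j)\in\mathbb Z^n\times\mathbb Z$ is

$$\mathbf 1\{\boldsymbol\xi'+j\mathbf s\in q\mathbb Z^n\}\cdot\mathbb E\big[\exp(2\pi\mathrm i\,je/q)\big]\cdot\exp(-2\pi^2\sigma^2\|\boldsymbol\xi\|^2).$$

Compare this with the ideal experiment in which $\mathbf a/q$ is replaced by a uniform point of the torus. Its coefficients are the same, except that the indicator becomes $\mathbf 1\{\boldsymbol\xi'+j\mathbf s=0\}$.

The coefficients differ only when $\boldsymbol\xi'+j\mathbf s=q\mathbf r$ for an integer vector $\mathbf r\ne0$. In that case Cauchy–Schwarz gives $q\|\mathbf r\|\le B\|\boldsymbol\xi\|$, so $2\sigma^2\|\boldsymbol\xi\|^2\ge n\|\mathbf r\|^2+\sigma^2j^2$. The two densities therefore differ pointwise by at most

$$\sum_{\mathbf r\ne0}e^{-\pi^2n\|\mathbf r\|^2}\sum_{j\in\mathbb Z}e^{-\pi^2\sigma^2j^2}\;\le\;6ne^{-\pi^2n}(1+q)\;\le\;4^{-n}.$$

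In the ideal experiment, the first $n$ coordinates are uniform and independent of $(e,\mathbf g)$, and we may take $\nu=e/q+\langle\mathbf v,\mathbf g\rangle$. Except with probability $2e^{-n}$, we have $|\langle\mathbf v,\mathbf g\rangle|\le\sqrt2\,nB^2/q\le1/\sqrt q$. Conditioning on this event proves the planted case.

For the null source, the nonzero coefficients lie on $q\mathbb Z^{n+1}$. Those away from the origin sum to $\sum_{\mathbf r\neq0}e^{-2\pi^2nB^2\|\mathbf r\|^2}\le2^{-n}$. ∎

The second step is the random scaling. Let $\boldsymbol\alpha$ have one of the two ideal distributions of Lemma 1. Draw $L$ uniformly from $[1,2]$, and put $\mathbf X=L\boldsymbol\alpha$. In the planted case, $\langle\mathbf v,\boldsymbol\alpha\rangle=m+\nu$ for an integer $m$. We call $\mathbf X$ *central* if $m=0$ and *outer* otherwise. Thus

$$|\langle\mathbf v,\mathbf X\rangle|\le2\beta\ \text{ if }\mathbf X\text{ is central},\qquad\tfrac12\le|\langle\mathbf v,\mathbf X\rangle|\le B^2\ \text{ if }\mathbf X\text{ is outer}.\tag{1}$$

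To *shift by $\theta$* means to add $\theta$ to the last coordinate. This adds $\theta$ to $\langle\mathbf v,\mathbf X\rangle$, and it can be done without knowing the secret. The next lemma says that central samples are not too rare, and that a small shift of an outer sample is undetectable even to someone who knows the secret.

**Lemma 2.** *In the planted case, $\mathbf X$ is central with probability at least $1/(3B)$. Moreover, the measure $\Pr(\mathbf X\in\cdot\ \text{ and }\mathbf X\text{ is outer})$ differs from its shift by $\theta$ by at most $n^2|\theta|$ in $L_1$. In the null case, $\mathbf X$ is within $|\theta|$ of its shift by $\theta$.*

*Proof.* Let $\boldsymbol\alpha'$ be the first $n$ coordinates of $\boldsymbol\alpha$, and let $S=\langle\mathbf s,\boldsymbol\alpha'\rangle$. Since $\beta<1/4$, the sample is central whenever $|S|\le1/4$. The variance of $S$ is at most $B^2/12$, so $\Pr(|S|\le B/2)\ge2/3$. Also, $S$ is either identically zero or has a symmetric log-concave density, so $\Pr(|S|\le r)/r$ is nonincreasing in $r$. Hence $\Pr(|S|\le1/4)\ge1/(3B)$.

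For the second claim, we use the coordinates $(\mathbf x',z)$, where $\mathbf x'$ consists of the first $n$ coordinates of $\mathbf X$ and $z=\langle\mathbf v,\mathbf X\rangle$. A shift changes only $z$.

Condition on $\nu$, and consider the part of the measure that corresponds to one value $m\ne0$. Put $\mu=m+\nu$, so that $|\mu|\ge|m|/2$. This value of $m$ occurs when $|\mu+S|\le1/2$, up to a null set. The map $(\boldsymbol\alpha',L)\mapsto(\mathbf x',z)=(L\boldsymbol\alpha',L\mu)$ is injective, with Jacobian $L^n|\mu|$. Writing $L=z/\mu$, the density of this part is

$$p_m(\mathbf x',z)=\frac{1}{|\mu|L^n}\;\mathbf 1\Big\{1\le L\le2,\ \ 2\|\mathbf x'\|_\infty\le L,\ \ |L\mu+\langle\mathbf s,\mathbf x'\rangle|\le L/2\Big\}.$$

For fixed $\mathbf x'$, the constraints are linear in $L$ and so define an interval. As a function of $z$, the density is monotone on an interval and zero elsewhere. Its total variation is at most twice its supremum, and therefore

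$$\int|p_m(\mathbf x',z)-p_m(\mathbf x',z-\theta)|\,dz\;\le\;\frac{2|\theta|}{|\mu|}\cdot\frac{\mathbf 1\{\|\mathbf x'\|_\infty\le1\}}{\max\{1,2\|\mathbf x'\|_\infty\}^n}.$$

The set $\{2\|\mathbf x'\|_\infty\le r\}$ has volume $r^n$, so the last fraction integrates to $1+n\ln2\le n$. This part thus contributes at most $4n|\theta|/|m|$. Only values with $|m|\le n^4$ occur. Summing over them gives at most $8n(1+4\ln n)|\theta|\le n^2|\theta|$, and averaging over $\nu$ proves the claim.

In the null case, given $L$, the vector $\mathbf X$ is uniform on a cube of side $L\ge1$, and the claim is immediate. ∎

The third step encodes one label in $K$ independent samples. The label survives if at least one of them is central.

**Theorem 2.** *Let $K\ge1$ and $d=(K(n+1)+1)^{2K}+1$, and suppose that $d^{12}\le q\le2^n$. There is a randomized map, running in time $\mathrm{poly}(d)$, from $K$ LWE samples to a labeled example $(\mathbf x,y)$ with $\|\mathbf x\|=1$, which has the following properties.*

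*(i) For the null source, the output is within $9d/\sqrt q$ of a distribution in which $y$ is independent of $\mathbf x$ and $\Pr(y=-1)=\eta$.*

*(ii) For the planted source, the output is within $9d/\sqrt q$ of a one-hole distribution with $\Pr(H)\le(1-\frac1{3B})^K$. Under that distribution, almost surely,*

$$\langle\mathbf u,\mathbf x\rangle\ge2\ \text{ for }\mathbf x\in H,\qquad q^{-K}\le|\langle\mathbf u,\mathbf x\rangle|\le\tfrac12\ \text{ for }\mathbf x\notin H.\tag{2}$$

*Proof.* Turn the samples into vectors $\mathbf X_1,\dots,\mathbf X_K$ as above, using independent randomness. Draw $y$ independently, with $\Pr(y=-1)=\eta$. Shift every $\mathbf X_i$ by $4\beta y$, and let $\mathbf W$ be the concatenation of the constant $1$ and the shifted vectors. The entries of $\mathbf W$ have magnitude at most $2$. The first $d-1$ coordinates of $\mathbf x$ are

$$\mathbf W^{\otimes2K}\big/\big(4^K\sqrt{d-1}\big),$$

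and the last coordinate is the nonnegative number that makes $\|\mathbf x\|=1$. Every polynomial of degree at most $2K$ in $\mathbf W$ is then a linear function of $\mathbf x$.

For the null source, pass to the ideal samples of Lemma 1 and omit all the shifts. For the planted source, pass to the ideal samples and omit the shifts of the outer vectors only. Given $y$, the $K$ vectors are independent. By Lemmas 1 and 2, each modification therefore changes the output distribution by at most

$$K(2^{-n}+4\beta n^2)\le9Kn^2/\sqrt q\le9d/\sqrt q.$$

This proves (i). It remains to show that the modified planted distribution has the form stated in (ii).

Let $z_i$ be the inner product of $\mathbf v$ with the $i$'th vector, after any shift, and define

$$G=\Big(\prod_{i=1}^Kz_i^2\Big)\Big(2K+1+\sum_{i=1}^K\frac1{z_i}\Big).$$

The denominators cancel, as in the rational function method of [4], so $G$ is a polynomial of degree $2K$ in $\mathbf W$. Choose $\mathbf u$ such that $\langle\mathbf u,\mathbf x\rangle=2\cdot4^KG$.

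Suppose first that all the vectors are outer. By Eq. (1), the first factor of $G$ is at least $4^{-K}$ and the second is at least $1$. Hence $\langle\mathbf u,\mathbf x\rangle\ge2$.

Now suppose that some vector is central. Every central index has $yz_i\in[2\beta,6\beta]$, so the central terms $1/z_i$ all have sign $y$. Each has magnitude at least $\sqrt q/12\ge4K+2$. The other terms of the second factor total at most $4K+1$ in magnitude. Therefore $\operatorname{sign}G=y$ and $|G|\ge(2\beta)^{2K}\ge q^{-K}$.

For an upper bound in this case, write $G$ as a sum of $3K+1$ monomials in the $z_i$, each with coefficient one. Each monomial contains a central factor, of magnitude at most $6\beta$, and fewer than $2K$ other factors, each of magnitude at most $B^2$. Since $(2B^2)^{2K}\le d^5$ and $\sqrt q\ge d^6$,

$$|\langle\mathbf u,\mathbf x\rangle|\le\frac{24(3K+1)(2B^2)^{2K}}{\sqrt q}\le\frac{96K}{d}\le\frac12.$$

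Let $H=\{\mathbf x:\|\mathbf x-\mathbf u\|^2<\|\mathbf u\|^2-1\}$. On the unit sphere, this ball coincides with the set $\{\langle\mathbf u,\mathbf x\rangle>1\}$. So $\mathbf x\in H$ exactly when all $K$ vectors are outer, which by Lemma 2 has probability at most $(1-\frac1{3B})^K$.

Outside $H$ we have shown that $y=\operatorname{sign}\langle\mathbf u,\mathbf x\rangle$. The event that all the vectors are outer is independent of $y$, and on this event no vector is shifted. Hence $\Pr(y=-1\mid\mathbf x)=\eta$ inside $H$, where the classifier predicts $+1$. ∎

Real arithmetic is not essential here. Round each coordinate of $\mathbf x$, randomly and without bias, to $O(K\log q)$ bits. The natural choice of $\mathbf u$ has norm $d^{O(1)}$, so by Eq. (2) no point crosses the decision boundary or the boundary of $H$. Randomized rounding also makes the output distribution insensitive to small arithmetic errors, so $\mathrm{poly}(d)$ bits of working precision suffice. Since $K\log q=O(d)$, our lower bounds also apply to learners whose running time is polynomial in the bit length.

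## 4 Computational Complexity of One-Hole Predictors

We use the usual conversion of a learner into a distinguisher, stated for a general loss with values in $[0,4]$.

**Lemma 3.** *Consider a map from LWE samples to labeled examples. Suppose that for the null source, its output is within $\delta$ of a distribution on which every hypothesis has expected loss at least $\lambda$. Suppose that for the planted source, its output is within $\delta$ of a distribution on which some fixed learner, running in time $T$, achieves expected loss $\lambda-\epsilon$. If $\delta(T+\lceil200/\epsilon^2\rceil)\le1/100$, then the sources can be distinguished with advantage $1/2$, in time polynomial in $T$, $1/\epsilon$ and the cost of the map.*

*Proof.* Run the learner on examples produced by the map. Stop the learner, and each evaluation of its hypothesis, after $T$ steps, using a default output if necessary. Accept if the average loss on $\lceil200/\epsilon^2\rceil$ fresh examples is below $\lambda-\epsilon/2$.

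Replacing all the examples by ideal ones changes the acceptance probability by at most $0.01$. By Hoeffding's inequality, the test errs with probability at most $0.01$. We therefore accept the planted source with probability at least $2/3-0.02$, and the null source with probability at most $0.02$. ∎

*Proof of Theorem 1.* In both parts we apply Lemma 3 to the map of Theorem 2, with the classification loss, $\lambda=\bar\eta$ and $\delta=9d/\sqrt q$.

(a) We may assume that $\zeta<1$. Suppose that a learner achieves error $\bar\eta-\zeta$ in time $T=d^{C_0}$. Consider the sources of Assumption 2, and set

$$B=\sqrt{k+1},\qquad K=\lceil3B\ln(1/\zeta)\rceil.$$

The hole in Theorem 2 then has probability at most $\zeta$. For fixed $k$ and large $n$ we have $d\le n^{3K}$. So $d$ and $T$ are both $n^{O(\sqrt k)}$, with a constant that depends only on $\zeta$ and $C_0$.

On the other hand, $q\ge n^k$. For every sufficiently large $k$, the conditions of Theorem 2 and of Lemma 3, with $\epsilon=\zeta$, therefore hold for all large $n$. We obtain a distinguisher with advantage $1/2$ and running time $n^{C\sqrt k}$, where $C$ does not depend on $k$. This contradicts Assumption 2.

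(b) Pass to short secrets using [3], and take $B=\sqrt{n^3+1}$ and $K=1$. Then $d=(n+2)^2+1$. For large $n$, the Bayes error of the planted distribution is at most

$$\bar\eta-\frac{\bar\eta}{3B}\le\bar\eta-\frac2d,$$

so the learner achieves error $\bar\eta-1/d$. If $T=\mathrm{poly}(d)$, a sufficiently large polynomial prime $q$ satisfies the conditions of Theorem 2 and Lemma 3. This contradicts Assumption 1.

For the subexponential version, take $c'=c/5$. Then $T\le2^{n^{c/2}}$ for large $n$, the conditions hold for the least prime $q$ above $2^{n^c}$, and the distinguisher runs in time $2^{O(n^{c/2})}$. ∎

### 4.1 Where Sparse Secrets Come From

In the planted $k$-SUM problem, one must recognize a sum of $k$ out of $n$ random group elements. We need the regime in which the group is much larger than $n^k$, whose study was initiated in [1]. The fastest algorithms we know for the version below take time $n^{\Omega(k)}$.

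**Assumption 3 (planted $k$-SUM).** *There is $\kappa\in(0,1)$ such that the following holds. Let $q$ and $\mathbf s$ be as in Assumption 2, let $\ell=\lceil n^\kappa\rceil$, and let $M\in\mathbb Z_q^{\ell\times n}$ and $\mathbf r\in\mathbb Z_q^\ell$ be uniform. For every $C$ there are infinitely many $k$ such that no algorithm running in time $n^{C\sqrt k}$ distinguishes $(M,M\mathbf s)$ from $(M,\mathbf r)$ with advantage $1/4$ for all large $n$.*

**Proposition 1.** *Assumptions 1 and 3 imply Assumption 2.*

The proof is the hybrid argument of Goldwasser et al. [14], with Assumption 3 in place of the leftover hash lemma. A similar substitution is made over $\mathbb F_2$ in [1].

*Proof.* Suppose that Assumption 2 fails for some $C$. Fix a large $k$ and a distinguisher that uses $t\le n^{C\sqrt k}$ samples. Let $A\in\mathbb Z_q^{t\times n}$ and $R\in\mathbb Z_q^{t\times\ell}$ be uniform. Let $E\in\mathbb Z^{t\times n}$ and $\mathbf e'\in\mathbb Z^t$ have independent entries from $\chi_\ell$, and let $\mathbf e$ have independent entries uniform on the integers in $[-\sqrt q,\sqrt q]$. Consider the following inputs.

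1. $(A,\ A\mathbf s+\mathbf e)$, which is the planted source.
2. $(RM+E,\ (RM+E)\mathbf s+\mathbf e)$.
3. $(RM+E,\ RM\mathbf s+\mathbf e)$.
4. $(RM+E,\ R\mathbf r+\mathbf e)$.
5. $(RM+E,\ R\mathbf r+\mathbf e'+\mathbf e)$.
6. A uniform pair, which is the null source.

Each column of $RM+E$, and also the vector $R\mathbf r+\mathbf e'$, consists of LWE values in dimension $\ell$ with its own uniform secret. For fixed $k$, all of $q$, $t$ and $n$ are polynomial in $\ell$. Replacing one column at a time, Assumption 1 shows that the advantage between inputs 1 and 2, and between inputs 5 and 6, is $o(1)$.

The entries of $E\mathbf s$ and $\mathbf e'$ have magnitude at most $k\ell$. So inputs 2 and 3, and likewise inputs 4 and 5, are within distance $tk\ell/\sqrt q$. This is $o(1)$ once $k/2>C\sqrt k+1$.

The advantage between inputs 3 and 4 is therefore at least $1/2-o(1)$. These inputs can be generated from $(M,M\mathbf s)$ and $(M,\mathbf r)$ respectively, in time $n^{C\sqrt k+O(1)}$. This holds for every large $k$, contradicting Assumption 3. ∎

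## 5 Other Models with Few Pieces

In Theorem 2, the hole and the classifier are determined by the same linear function. The hard distributions therefore belong to several other well-specified models. No bound on the norm of the parameters is assumed in this section.

### 5.1 One Neuron, Two Experts, Three Classes

**Corollary 1.** *Under Assumption 2, for every $\zeta>0$, none of the following distribution-free tasks can be solved in time $\mathrm{poly}(d)$.*

*(i) The labels are $\pm1$, with $\mathbb E[y\mid\mathbf x]=\phi(\langle\mathbf u,\mathbf x\rangle)$ for the known link $\phi(t)=\operatorname{sign}(t)\mathbf 1\{|t|\le1\}$. The optimal squared loss is at most $\zeta$. Find a predictor with squared loss at most $1-\zeta$.*

*(ii) The labels follow a mixture of two logistic experts with a logistic gate. The Bayes error is at most $\zeta$. Find a classifier with error at most $1/2-\zeta$.*

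*(iii) The labels come from a three-class linear classifier, passed through the known noise matrix with rows $(0.6,0,0.4)$, $(0,0.6,0.4)$ and $(0.3,0.3,0.4)$. The optimal error is at most $0.4+\zeta$. Find a classifier with error at most $0.6-\zeta$.*

*Proof.* Repeat the proof of Theorem 1(a) with $\eta=1/2$, and write $t=\langle\mathbf u,\mathbf x\rangle$. The first coordinate of $\mathbf x$ is a positive constant, so affine functions of $t$ are linear in $\mathbf x$.

(i) By Eq. (2), the planted distribution has conditional mean $\phi(t)$, and its optimal squared loss is $\Pr(H)$. Clipping predictions to $[-1,1]$ never increases the loss, so Lemma 3 applies with $\lambda=1$.

(ii) Let $\psi$ be the logistic function and let $\Lambda=nq^K$. By Eq. (2), $\Pr(y=1\mid\mathbf x)$ is within $2e^{-n}$ of

$$\psi(\Lambda(t-1))\cdot\psi(0)+\big(1-\psi(\Lambda(t-1))\big)\cdot\psi(\Lambda t).$$

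Apply Lemma 3 with $\lambda=1/2$, adding $2e^{-n}$ to $\delta$.

(iii) The three scores $-t$, $0$ and $t-1$ are largest on $\{t<0\}$, $\{0<t<1\}$ and $\{t>1\}$ respectively. Rename the labels $-1$ and $+1$ as classes 1 and 2, and then replace the label by class 3 with probability $0.4$. This produces the stated noise matrix, with optimal error $0.4+0.2\Pr(H)$. For the null source, every classifier has error at least $\lambda=0.6$. ∎

In each case, the stated target improves on a constant prediction by only $\zeta$. On the hard distribution, the function in (i) equals $2\cdot\mathbf 1\{t>0\}-\mathbf 1\{t>1\}-1$, so (i) also applies to networks with two threshold units.

### 5.2 Linear Regression with One Hole

The generalization bound of [9] concerns real-valued piecewise predictors. The simplest of these predicts zero outside a ball and uses a linear function inside it.

**Corollary 2.** *Suppose that $y\in\{-1,+1\}$ and $\mathbb E[y\mid\mathbf x]=\langle\mathbf w,\mathbf x\rangle\mathbf 1\{\mathbf x\in H\}$, for an unknown vector $\mathbf w$ and an unknown ball $H$. Under Assumption 1, no learner running in time $\mathrm{poly}(d)$ achieves excess squared loss $1/d$ on all such distributions.*

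*Proof.* Use the construction for Theorem 1(b) with $\eta=1/2$ and two changes. Shift by $\sqrt\beta\,y$ instead of $4\beta y$, and output a random label $y'\in\{-1,+1\}$ with mean $y/2$. As before, pass to ideal samples and omit the shift of an outer vector. Let $z$ be the inner product of the resulting vector with $\mathbf v$.

A central vector has $z^2<1/16$ and $|z/(2\sqrt\beta)-y/2|\le\sqrt\beta$. An outer vector has $z^2\ge1/4$, and its label has conditional mean zero. By Lemmas 1 and 2, the planted output is thus within $\delta=O(n^2q^{-1/4})$ of a distribution with conditional mean exactly

$$f=\frac{z}{2\sqrt\beta}\;\mathbf 1\{z^2<1/16\}.$$

Both $z$ and $z^2$ are linear in $\mathbf x$, and on the unit sphere an open halfspace coincides with an open ball. So $f$ has the required form.

On central vectors $|f|\ge0.4$. The optimal loss is therefore $1-\mathbb E[f^2]\le1-0.16/(3B)\le1-2/d$. The null output is within $\delta$ of a distribution whose label is an independent fair coin. Apply Lemma 3 with $\lambda=1$, $\epsilon=1/d$ and a sufficiently large polynomial prime $q$. ∎

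## 6 Discussion

Clumping the errors of a linear classifier into one ball makes a learning problem statistically simple. Under Assumption 2, it does not improve the error that an efficient distribution-free learner can guarantee. For $\eta<1/2$, that error is $\eta$, just as it is when an adversary chooses the noise rate separately at every point. Any general guarantee for hole punching must therefore use more than the number, shape and probability of the holes.

Our instances indicate what else might be used. Their holes have small probability but are not geometrically isolated, and their clean examples lie extremely close to the decision boundary. Assumptions on separation, on margins, or on the input distribution could all escape the lower bound.

Two questions remain. The first is whether Theorem 1(a) follows from standard LWE alone. Our reduction needs about $B$ repetitions and a modulus larger than the resulting dimension, which is why it uses very short secrets. The second concerns the noise-free model with different linear classifiers inside and outside the hole. That model contains intersections of two halfspaces, for which subexponential algorithms are now known [2]. Our proof relies on the random labels in the hole and does not settle that case.
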